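\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{On Pathwise Approximations of Tempered Stable Processes by L\'evy Processes on a Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prices move in multiples of a tick size $a$. They are modeled both by L\'evy processes on the lattice $a\Z$ and by tempered stable processes. We determine how closely a process of the first kind can follow the path of a given process of the second kind, when all couplings are allowed. The index of stability is any $\alpha\in(0,2)$, with no drift if $\alpha<1$ and a balance condition if $\alpha=1$. On the time interval $[0,1]$, the smallest uniform error in $L^p$, $p\in[1,\infty)$, has order $a$ if the process jumps in both directions. It has order $a\log(1/a)$ if, like a subordinator, the process jumps in only one. On $[0,\infty)$, for a tempering function $g$ that is log-convex on each half-line, the error can be kept bounded if and only if there are jumps in both directions and $\int (1+x^2)^{-1}\log g(x)\,\rd x>-\infty$. In that case, for all small $a$, it can be kept below a fixed number of ticks, almost surely and for all time. The necessity of the condition comes from a rigidity theorem that holds for arbitrary L\'evy processes on the line.
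\end{abstract}

\section{Introduction}

Two kinds of L\'evy processes are used to model prices. At high frequency one takes account of the tick size $a$ and works with processes on the lattice $a\Z$, as in \cite{BPS}. At lower frequency one ignores the tick size, and a common choice is a tempered stable (TS) process \cite{Rosinski}. It is natural to ask to what extent the two can describe the same price.

Grabchak and Saba \cite{GS} connect them through Poisson mixtures. If $X$ is a subordinator and $N$ is an independent Poisson process with rate $1$, then
\begin{equation}\label{eq: PM}
Y(t)=aN(X(t)/a)
\end{equation}
is a L\'evy process on $a\Z$, and differences of such processes handle two-sided jumps. For TS laws with index $\alpha\in(0,1)$ and suitable moments, they bound the Kolmogorov and Wasserstein distances between $Y(1)$ and $X(1)$ by $\mathcal O(a^{1/(2-\alpha)})$. This concerns a single time. Along the path the error in \eqref{eq: PM} is larger, since its conditional variance at time $t$ is $aX(t)$. Another approach is to move each jump to the lattice, as in the Markov chain approximations of \cite{MVJ}. The jump-by-jump couplings in \cite{MP} give mean square errors with exponent $2-\alpha$. In both approaches the error is many ticks when $a$ is small, and it accumulates over time. One can instead round the path itself. The error is then at most half a tick, but the independence of the increments is lost.

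We ask for the smallest error that is compatible with $Y$ being exactly a L\'evy process, and we give two answers. Both are subject to a condition on the drift, which is stated in Section \ref{sec: background} and holds for all the TS laws in \cite{GS}. First, on $[0,1]$ the optimal uniform error in $L^p$, $p<\infty$, has order $a$ for two-sided TS processes and order $a\log(1/a)$ for one-sided ones. No moments are needed, and the tempering function $g$ need not be regular away from the origin. Second, for many TS processes the error need not accumulate at all. For all small $a$ one can have
\begin{equation}\label{eq: forever}
\sup_{t\ge0}|X(t)-Y(t)|\le Ka\quad\mbox{a.s.},
\end{equation}
where $K$ is a constant that does not depend on $a$. When $g$ is log-convex on each half-line, this happens if and only if $X$ is two-sided and $\int(1+x^2)^{-1}\log g(x)\,\rd x$ converges. For instance, the Cauchy process stays forever within a fixed distance of an integer-valued compound Poisson process. The two families simulated in \cite{GS} lie on opposite sides of the criterion: power tempering satisfies it and exponential tempering does not.

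The closest earlier work is on strong approximation. Under exponential moments, random walks with equal means and variances can be coupled with a logarithmic error \cite{KMT}, \cite{Sakhanenko}. Our upper bound $a\log(1/a)$ is a fairly direct consequence of this. B\'artfai \cite{Bartfai} showed that in this setting an error of smaller order forces the step distributions to coincide; see also \cite{ER}. We adapt that idea to get a lower bound that is uniform over all lattice processes. Hal\'asz and Major \cite{HM} discovered that, without exponential moments, there exist two different random walks that stay a bounded distance apart. That phenomenon, and its link with quasi-analyticity, should not be attributed to the present paper. What we add is a construction that starts from a prescribed process with infinitely many jumps and ends on a lattice, with an error of optimal order, together with a matching necessary condition on a single tail of the L\'evy measure.

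Several tools are borrowed. Our necessary condition is the one in Beurling's gap theorem (see \cite{Koosis}), and its proof is modeled on the spreading arguments of \cite{BV}. Lattice weights that reproduce a stable exponent exactly at low frequencies appear as spectral weights in \cite{HO}. Those need not be positive, whereas we need positive weights with two-sided bounds.

Section \ref{sec: background} describes the processes that we study and Section \ref{sec: main} states the theorems. Section \ref{sec: rounding} presents the rounding algorithm behind \eqref{eq: forever}. The proofs are collected in Section \ref{sec: proofs}. Section \ref{sec: extensions} treats multivariate stable processes, and exponential tempering over long horizons.

We use the following notation. For $x\in\R^d$, $|x|$ is the maximum norm. For real $x$, $x^+$ and $x^-$ are its positive and negative parts, and $\wedge$ and $\vee$ stand for minimum and maximum. The $L^p$ norm is $\|\cdot\|_p$. A hat denotes the Fourier transform with kernel $e^{is\cdot x}$, and pmf abbreviates probability mass function. The letters $c$ and $C$ are positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. We set $\log0=-\infty$.

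\section{Background}\label{sec: background}

Let $X=\{X(t):t\ge0\}$ be a L\'evy process in $\R^d$ with no Gaussian part and with L\'evy measure $M$; see \cite{Sato}. For each $r>0$ there is a unique $b_r\in\R^d$ such that $\rE[e^{is\cdot X(t)}]=e^{tC_X(s)}$ with
$$
C_X(s)=is\cdot b_r+\int\left(e^{is\cdot x}-1-is\cdot x1_{[|x|<r]}\right)M(\rd x).
$$
When $d=1$, we call $X$ a TS process if two conditions hold. The first is that
$$
M(\rd x)=\left(\eta_-1_{[x<0]}+\eta_+1_{[x>0]}\right)g(x)|x|^{-1-\alpha}\rd x,
$$
where $\alpha\in(0,2)$, the constants $\eta_\pm\ge0$ are not both zero, and the tempering function $g\ge0$ is bounded and Borel with $\lim_{x\to0}g(x)=g(0)=1$. The second is that
\begin{equation}\label{eq: drift}
\sup_{0<r\le1}r^{\alpha-1}|b_r|<\infty.
\end{equation}
For $\alpha<1$, condition \eqref{eq: drift} says that there is no drift, and we get exactly the class considered in \cite{GS}. For $\alpha>1$ it always holds. For $\alpha=1$ it holds when $M$ is symmetric and fails when $\eta_+\ne\eta_-$. We say that $X$ is two-sided if $\eta_+\eta_->0$ and one-sided otherwise. Thus a one-sided TS process has $\alpha\ne1$.

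A coupling of two processes is a pair of processes on one probability space with the given marginal laws. When we couple two L\'evy processes, we do not require the pair to be a L\'evy process, nor either component to be adapted to the other. Couplings that share a marginal can be glued together using regular conditional distributions, and we do so without further comment. Recall also that every L\'evy process with values in a lattice is a compound Poisson process, possibly with rate zero.

\section{Main Results}\label{sec: main}

For a TS process $X$, a tick size $a>0$, and $p\in[1,\infty)$, set
$$
e_p(a)=\inf\Big\|\sup_{0\le t\le1}|X(t)-Y(t)|\Big\|_p,
$$
where the infimum runs over all L\'evy processes $Y$ with values in $a\Z$ and all couplings of $X$ and $Y$.

\begin{thrm}\label{thrm: finite}
Let $X$ be a TS process and let $p\in[1,\infty)$. As $a\downarrow0$,
$$
e_p(a)\asymp\begin{cases}a&\mbox{if $X$ is two-sided},\\ a\log(1/a)&\mbox{if $X$ is one-sided}.\end{cases}
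$$
If $X$ is a subordinator, then the optimal order is attained by a subordinator $Y$.
\end{thrm}

Next we consider the whole time axis. Here we assume that $g$ is log-convex on each half-line. This holds for the completely monotone tempering functions of \cite{Rosinski}.

\begin{thrm}\label{thrm: infinite}
Let $X$ be a TS process for which $g$ is positive and $\log g$ is convex on $(-\infty,0)$ and on $(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item $X$ is two-sided and
\begin{equation}\label{eq: log int}
\int_{-\infty}^\infty\frac{\log g(x)}{1+x^2}\,\rd x>-\infty.
\end{equation}
\item There are constants $K,a_0>0$ such that, for every $a\in(0,a_0]$, $X$ can be coupled with an $a\Z$-valued L\'evy process $Y$ so that
$$
\sup_{t\ge0}|X(t)-Y(t)|\le Ka\quad\mbox{a.s.}
$$
\item For some $a>0$, $X$ can be coupled with an $a\Z$-valued L\'evy process $Y$ so that $\sup_{t\ge0}|X(t)-Y(t)|<\infty$ with positive probability.
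\end{enumerate}
\end{thrm}

Condition \eqref{eq: log int} holds for $g\equiv1$, for power tempering, and for $g(x)=e^{-|x|^q}$ with $0<q<1$. It fails for $g(x)=e^{-|x|}$.

Statement 2 controls every functional of the path that is Lipschitz in the uniform norm, whatever the horizon. It also controls the distances used in \cite{GS}. Let $F$ and $F_a$ be the distribution functions of $X(t)$ and $Y(t)$, and let $f$ be the density of $X(t)$. Then $F(x-Ka)\le F_a(x)\le F(x+Ka)$, and so $\|F_a-F\|_p\le2Ka\|f\|_p$ for all $t>0$ and $p\in[1,\infty]$.

The obstruction in Theorem \ref{thrm: infinite} is not specific to lattices or to TS processes. In the next result, Gaussian parts and drifts are allowed and the L\'evy measure need not be regular.

\begin{thrm}\label{thrm: rigid}
Let $X$ and $Y$ be real-valued L\'evy processes on one probability space. Assume that the L\'evy measure $M$ of $X$ satisfies
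$$
\int_1^\infty\frac{\log M((-\infty,-x])}{x^2}\,\rd x=-\infty\quad\mbox{or}\quad\int_1^\infty\frac{\log M([x,\infty))}{x^2}\,\rd x=-\infty.
$$
If $\sup_{t\ge0}|X(t)-Y(t)|<\infty$ with positive probability, then $X$ and $Y$ have the same law.
\end{thrm}

\section{Random Walks and Rounding}\label{sec: rounding}

The construction works in every dimension, so in this section $d\ge1$. Call a function $\omega:[0,\infty)\to[0,\infty)$ admissible if it is nondecreasing and $\int_1^\infty\omega(x)x^{-2}\rd x<\infty$. For such a function $\omega(x)/x\le\int_x^\infty\omega(y)y^{-2}\rd y\to0$ as $x\to\infty$. The basic step is a sufficient condition for two random walks to stay a bounded distance apart.

\begin{prop}\label{prop: walks}
Let $\Omega$ be admissible and let $B,\varepsilon>0$. Let $\mu$ and $\nu$ be pmfs on $\Z^d$ such that
$$
\mu(x+u)\le e^{\Omega(|u|)}\mu(x)\quad\mbox{and}\quad\nu(x)\le B\mu(x),\qquad x,u\in\Z^d,
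$$
and such that $\hat\mu(s)=\hat\nu(s)$ for $|s|\le\varepsilon$. Then an iid sequence $\xi_1,\xi_2,\dots$ from $\mu$ and an iid sequence $\zeta_1,\zeta_2,\dots$ from $\nu$ can be coupled so that
$$
\sup_{n\ge1}\Big|\sum_{i=1}^n(\xi_i-\zeta_i)\Big|\le K\quad\mbox{a.s.},
$$
where $K$ depends only on $d,\Omega,B,\varepsilon$.
\end{prop}

To describe the coupling, take a rapidly decreasing pmf $\kappa$ whose Fourier transform is supported in a small neighborhood of the origin, and put $H=\mu*\kappa$. Then $H*\mu=\nu*H$. Thus a step from $H$ followed by a step from $\mu$ can be exchanged for a step from $\nu$ followed by a step from $H$, without changing their sum. Given that the sum is $m$, the laws of the first step before and after the exchange are proportional to
\begin{equation}\label{eq: p q}
p_m(x)=H(x)\mu(m-x)\quad\mbox{and}\quad q_m(x)=\nu(x)H(m-x).
\end{equation}
We will show that there is a constant $K_0$ such that, for every $m$, a Markov kernel $\Pi_m$ carries the first law to the second and moves no point by more than $K_0$. Likewise, such a kernel $\Pi$ carries $\mu$ to $H$. When $d=1$ one can use the quantile couplings.\\

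\noindent\textbf{Algorithm 1.} Conversion of $\xi_1,\xi_2,\dots$ into $\zeta_1,\zeta_2,\dots$.\\
\textbf{1.} Draw $Z_1$ from $\Pi(\xi_1,\cdot)$ and set $n=1$.\\
\textbf{2.} Set $m=Z_n+\xi_{n+1}$. Draw $\zeta_n$ from $\Pi_m(Z_n,\cdot)$ and output it.\\
\textbf{3.} Set $Z_{n+1}=m-\zeta_n$, increase $n$ by one, and go to step 2.\\

Each exchange alters a single position of the walk, and no later exchange touches that position. This is why the errors do not accumulate.

A process with infinitely many jumps cannot be fed into the algorithm directly. Instead, for each $r=a,a/2,a/4,\dots$, we build a compound Poisson process on $r\Z^d$ whose exponent equals $C_X$ on $|s|\le\varepsilon/r$. We use Algorithm 1 to link consecutive processes. The errors form a geometric series, which leads to the following.

\begin{prop}\label{prop: Levy}
Let $\alpha\in(0,2)$, let $B\ge1$, and let $\omega$ be admissible. There are $\varepsilon\in(0,1)$ and $K$, depending only on $d,\alpha,B,\omega$, with the following property. Let $a>0$ and let $X$ be a L\'evy process in $\R^d$ with no Gaussian part and with L\'evy measure $h(x)|x|^{-d-\alpha}\rd x$. Assume that $|b_r|\le Br^{1-\alpha}$ for $0<r\le a$, that $0<h\le B$, that $h(0)=1$, and that
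\begin{equation}\label{eq: moderate}
h(x+y)\le Be^{\omega(\varepsilon|y|/a)}h(x),\qquad x,y\in\R^d.
\end{equation}
Then $X$ can be coupled with an $a\Z^d$-valued L\'evy process $Y$ so that $\sup_{t\ge0}|X(t)-Y(t)|\le Ka$ a.s.
\end{prop}

\section{Proofs}\label{sec: proofs}

We first give three lemmas. The first is a classical construction; see \cite{Ingham}.

\begin{lemma}\label{lemma: kernel}
If $\Omega$ is admissible, then there is a smooth integrable function $\varphi:\R^d\to\R$ with $\varphi(0)>0$ such that $\hat\varphi(s)=1$ for $|s|\le1$, $\hat\varphi(s)=0$ for $|s|\ge2$, and $\varphi$ and its partial derivatives of orders one and two are bounded in modulus by $Ce^{-\Omega(|y|)}$.
\end{lemma}

\begin{proof}
Taking a product over coordinates reduces the problem to $d=1$. Let $\tilde\Omega(x)=2\Omega(x)+\sqrt x$ and $x_n=\inf\{x\ge1:\tilde\Omega(x)\ge n\}$. Then $\sum_{n\ge1}1/x_n\le\int_1^\infty\tilde\Omega(x)x^{-2}\rd x<\infty$. Choose $n_0$ with $\sum_{n>n_0}e/x_n\le1/2$ and set
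$$
\varphi(y)=\frac{\sin(3y/2)}{\pi y}\prod_{n>n_0}\frac{\sin(ey/x_n)}{ey/x_n}.
$$
Its Fourier transform is the convolution of $1_{[-3/2,3/2]}$ with a probability measure on $[-1/2,1/2]$. For $|y|\ge1$, each factor with $n\le\tilde\Omega(|y|)$ has modulus at most $1/e$, so $|\varphi(y)|\le Ce^{-\tilde\Omega(|y|)}$. Since $\hat\varphi$ has compact support, $\varphi^{(4)}$ is bounded. The bounds on $\varphi'$ and $\varphi''$ follow from the Landau--Kolmogorov inequality $\|\varphi^{(j)}\|_\infty\le C\|\varphi\|_\infty^{1-j/4}\|\varphi^{(4)}\|_\infty^{j/4}$ on the half-line $[|y|,\infty)$.
\end{proof}

\begin{lemma}\label{lemma: transport}
Let $\Omega$ be admissible and let $\kappa$ be a pmf on $\Z^d$ with
\begin{equation}\label{eq: kappa}
\sum_u\kappa(u)e^{3\Omega(|u|)}(2|u|+1)^d<\infty.
\end{equation}
Let $p>0$ and $q\ge0$ be summable functions on $\Z^d$ with $p(x+u)\le e^{2\Omega(|u|)}p(x)$ for all $x,u$. Assume that
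\begin{equation}\label{eq: flow}
p(x)-q(x)=\sum_u\kappa(u)\left(F_u(x-u)-F_u(x)\right),\quad\mbox{where }|F_u|\le C_1e^{\Omega(|u|)}p.
\end{equation}
Then $p$ and $q$ have the same sum. After normalization, they have a coupling concentrated on $\{(x,y):|x-y|\le K_0\}$, where $K_0$ depends only on $d,\Omega,\kappa,C_1$.
\end{lemma}

\begin{proof}
For $A\subset\Z^d$, write $p(A)=\sum_{x\in A}p(x)$, and let $A^j$ be the set of lattice points within distance $j$ of $A$. When \eqref{eq: flow} is summed over $A$, the term $F_u(x)$ survives only if exactly one of $x$ and $x+u$ lies in $A$. Such an $x$ is within distance $|u|$ of a point of $A^1\setminus A$. Hence
\begin{equation}\label{eq: boundary}
|p(A)-q(A)|\le C_2\,p(A^1\setminus A),
\end{equation}
where $C_2$ is $C_1$ times the sum in \eqref{eq: kappa}. Taking $A=\Z^d$ shows that the sums agree.

Suppose that $p(A)>q(A^k)$ for some set $A$ and some integer $k\ge1$, and put $R_j=p(A^j\setminus A)$. The set $A$ is neither empty nor all of $\Z^d$, so $R_1>0$. For $j\le k$, applying \eqref{eq: boundary} to $A^j$ gives
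$$
R_j=p(A^j)-p(A)<p(A^j)-q(A^j)\le C_2(R_{j+1}-R_j).
$$
Thus $R_k\ge(1+1/C_2)^{k-1}R_1$. On the other hand, each point of $A^k\setminus A$ is within distance $k$ of $A^1\setminus A$, so $R_k\le(2k+1)^de^{2\Omega(k)}R_1$. Since $\Omega(k)=o(k)$, these bounds are incompatible for a large enough $k=K_0$. Therefore $p(A)\le q(A^{K_0})$ for every $A$. By Strassen's theorem \cite{Strassen}, this is equivalent to the existence of the required coupling.
\end{proof}

The third lemma is a theorem of Sakhanenko \cite{Sakhanenko}.

\begin{lemma}\label{lemma: Sakh}
Let $\xi_1,\dots,\xi_n$ be independent and centered with finite variances. Assume that $\lambda\rE[|\xi_i|^3e^{\lambda|\xi_i|}]\le\rE[\xi_i^2]$ for some $\lambda>0$ and all $i$. Then they can be coupled with independent centered normal variables $\gamma_i$ having the same variances so that, for an absolute constant $c>0$,
$$
\rE\exp\Big\{c\lambda\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\gamma_i)\Big|\Big\}\le1+\lambda\Big(\sum_{i\le n}\rE[\xi_i^2]\Big)^{1/2}.
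$$
\end{lemma}

We use it in the following form. Take two sequences of $n$ independent variables whose means and variances match term by term. Assume that the variances are at most $v$ and that the centered variables satisfy the hypothesis of the lemma. Gluing along the normal variables gives a coupling in which the largest difference of partial sums has $L^p$ norm at most $C\log(n+2)$, where $C$ depends only on $p,\lambda,v$.

\begin{proof}[Proof of Proposition \ref{prop: walks}]
We may assume that $\varepsilon\le1$. Note that $\mu$ is positive everywhere. Apply Lemma \ref{lemma: kernel} to $2\Omega(8x/\varepsilon)+(d+1)\log(1+8x/\varepsilon)$, and let $\kappa$ be the pmf proportional to $\varphi(\varepsilon u/8)^2$. Then $\kappa(0)>0$ and \eqref{eq: kappa} holds. By Poisson summation, $\hat\kappa(s)=0$ for $\varepsilon/2\le|s|\le\pi$. The pmf $H=\mu*\kappa$ satisfies
\begin{equation}\label{eq: H}
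\kappa(0)\mu\le H\le C\mu\quad\mbox{and}\quad H(x+u)\le e^{\Omega(|u|)}H(x).
\end{equation}
Lemma \ref{lemma: transport}, with $p=\mu$, $q=H$, and $F_u=-\mu$, provides the kernel $\Pi$.

Now fix $m\in\Z^d$ and set $D(x)=(\mu(x)-\nu(x))H(m-x)$. The transform of the first factor vanishes on $|s|\le\varepsilon$, while that of the second is supported in $|s|\le\varepsilon/2$, modulo $2\pi$. Hence $\hat D$ vanishes on $|s|\le\varepsilon/2$. It follows that $D*\kappa=0$, that is,
$$
D(x)=\sum_u\kappa(u)\left(D(x)-D(x-u)\right).
$$
Further, with $f_u(x)=\mu(x)\mu(m-u-x)$, we have
$$
H(x)\mu(m-x)-\mu(x)H(m-x)=\sum_u\kappa(u)\left(f_u(x-u)-f_u(x)\right).
$$
Adding these identities shows that the functions $p_m$ and $q_m$ in \eqref{eq: p q} have the representation in \eqref{eq: flow} with $F_u=f_u-D$. By \eqref{eq: H} and the assumptions on $\mu$ and $\nu$,
$$
|F_u(x)|\le Ce^{\Omega(|u|)}p_m(x)\quad\mbox{and}\quad p_m(x+u)\le e^{2\Omega(|u|)}p_m(x),
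$$
where $C$ does not depend on $m$. Lemma \ref{lemma: transport} now provides the kernels $\Pi_m$, with a common $K_0$.

Run Algorithm 1, using fresh randomness for each draw. We claim that, for each $n$, the variables $\zeta_1,\dots,\zeta_{n-1},Z_n$ are independent, with $\zeta_i\sim\nu$ and $Z_n\sim H$. This holds for $n=1$. Assume that it holds for $n$. Since $\xi_{n+1}$ has not yet been used, the pair $(Z_n,\xi_{n+1})$ is independent of $\zeta_1,\dots,\zeta_{n-1}$, and $P(Z_n=x,\,Z_n+\xi_{n+1}=m)=p_m(x)$. Therefore $(\zeta_n,Z_{n+1})$ is also independent of $\zeta_1,\dots,\zeta_{n-1}$, and
$$
P(\zeta_n=x,\,Z_{n+1}=z)=q_{x+z}(x)=\nu(x)H(z).
$$
This proves the claim. Finally, the relations $Z_i+\xi_{i+1}=\zeta_i+Z_{i+1}$ give
$$
\sum_{i=1}^n(\xi_i-\zeta_i)=(\xi_1-Z_1)+(Z_n-\zeta_n),
$$
which has norm at most $2K_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: Levy}]
\emph{Step 1: lattice processes with the correct exponent near zero.} In this step $\varepsilon\in(0,1)$ is still to be chosen, and the constants depend only on $d,\alpha,B,\omega$. Fix $r\in(0,a]$ and set
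$$
G(x)=h(rx),\qquad W(x)=G(x)(1+|x|)^{-d-\alpha},\qquad\beta=r^{\alpha-1}b_r.
$$
Then $|\beta|\le B$ and $G(x+y)\le Be^{\omega(\varepsilon|y|)}G(x)$. For $f$ bounded, with bounded continuous derivatives of orders one and two, let
$$
\mathcal Lf=\beta\cdot\nabla f(0)+\int\left(f(x)-f(0)-x\cdot\nabla f(0)1_{[|x|<1]}\right)G(x)|x|^{-d-\alpha}\rd x.
$$
For $f(x)=e^{is\cdot x}$ this equals $r^\alpha C_X(s/r)$. Let $If$ be the multilinear interpolant of the values of $f$ on $\Z^d$, let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors, and put
\begin{align*}
\mathcal L_0f&=\sum_{i=1}^d\left(\beta_i^+(f(\mathbf e_i)-f(0))+\beta_i^-(f(-\mathbf e_i)-f(0))\right)\\
&\quad+\int_{|x|\ge1}\left(If(x)-f(0)\right)G(x)|x|^{-d-\alpha}\rd x.
\end{align*}
The function $G$ varies by a bounded factor on each unit cell, and each $k\in\Z^d\setminus\{0\}$ is a vertex of a cell contained in $\{|x|\ge1\}$. Therefore $\mathcal L_0f=\sum_{k\ne0}v_k(f(k)-f(0))$ with $v_k\asymp W(k)$. By Taylor's theorem, $\mathcal D=\mathcal L-\mathcal L_0$ satisfies
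\begin{equation}\label{eq: Taylor}
|\mathcal Df|\le C\sum_{j\in\Z^d}W(j)\sup_{|y-j|\le1}|\nabla^2f(y)|.
\end{equation}

We now correct the weights $v_k$. Take $\varphi$ from Lemma \ref{lemma: kernel}, applied to $\omega(x+1)+(d+2)\log(2+x)$. For $k\in\Z^d$ let $\varphi_k(y)=\varepsilon^d\varphi(\varepsilon(k-y))$ and $u_k=\mathcal D\varphi_k$. From \eqref{eq: Taylor} and $G(j)\le Be^{\omega(\varepsilon|k-j|)}G(k)$ we get
$$
|u_k|\le C\varepsilon^{d+2}G(k)\sum_j(1+|j|)^{-d-\alpha}(1+\varepsilon|k-j|)^{-d-2}.
$$
The terms with $|j|\ge|k|/2$ sum to at most $C\varepsilon^{-d}(1+|k|)^{-d-\alpha}$. In the other terms $|k-j|>|k|/2$, so the last factor is at most $C\varepsilon^{-d-\alpha}(1+|k|)^{-d-\alpha}$. Hence
$$
|u_k|\le C\varepsilon^{2-\alpha}W(k).
$$
Since $\alpha<2$, we can now fix $\varepsilon$, depending only on $d,\alpha,B,\omega$, so that $|u_k|\le v_k/2$ for all $k\ne0$.

For $|s|\le\varepsilon$, Poisson summation gives $\sum_k\varphi_k(y)e^{is\cdot k}=e^{is\cdot y}$. The series of second derivatives converges boundedly and locally uniformly, so \eqref{eq: Taylor} allows us to apply $\mathcal D$ term by term. Thus $\sum_ku_ke^{is\cdot k}$ is the value of $\mathcal D$ at the function $y\mapsto e^{is\cdot y}$. In particular, $\sum_ku_k=0$. Let $Y_r$ be the compound Poisson process on $r\Z^d$ with L\'evy measure $M_r(\{rk\})=r^{-\alpha}(v_k+u_k)$, $k\ne0$. We have shown that
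\begin{equation}\label{eq: Mr}
C_{Y_r}(s)=C_X(s)\ \mbox{ for }|s|\le\varepsilon/r,\qquad M_r(\{rk\})\asymp r^{-\alpha}h(rk)(1+|k|)^{-d-\alpha}.
\end{equation}

\emph{Step 2: linking the lattices.} Let $2r\le a$. The masses of $M_r$ and $M_{2r}$ are at most $C_0r^{-\alpha}$ for a constant $C_0$. Put $\lambda=2C_0r^{-\alpha}$, and define pmfs on $\Z^d$ by
$$
\mu(k)=M_r(\{rk\})/\lambda,\qquad\nu(k)=M_{2r}(\{rk\})/\lambda,\qquad k\ne0,
$$
with the remaining mass at $0$. By \eqref{eq: Mr}, we have $\mu\asymp W$ and $\nu\le CW$ on all of $\Z^d$, and
$$
\hat\mu(s)=1+C_X(s/r)/\lambda=\hat\nu(s),\qquad|s|\le\varepsilon/2.
$$
Thus Proposition \ref{prop: walks} applies with $\Omega(x)=C+\omega(x)+(d+2)\log(1+x)$, and it gives a constant $K$ that depends only on $d,\alpha,B,\omega$. Multiply the two coupled walks by $r$ and run them on the same independent Poisson clock with rate $\lambda$. This couples $Y_r$ and $Y_{2r}$ with $\sup_t|Y_r(t)-Y_{2r}(t)|\le Kr$.

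Glue these couplings for $r=a2^{-j}$, $j\ge1$. The processes $Y_{a2^{-j}}$ then converge uniformly on $[0,\infty)$ to a c\`adl\`ag process, which is within $Ka$ of $Y_a$. By \eqref{eq: Mr}, the limit has the finite-dimensional distributions of $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: finite}]
Fix $\delta\in(0,1)$ such that $1/2\le g\le2$ on $[-2\delta,2\delta]$. Throughout, $a$ is small and the constants do not depend on it.

\emph{The two-sided case.} Since $M$ is infinite and absolutely continuous, $X(1)$ has a density (Theorem 27.7 in \cite{Sato}). Hence $a^{-1}\rE[\mathrm{dist}(X(1),a\Z)]\to1/4$, which gives the lower bound.

For the upper bound, let
$$
\chi(x)=\exp\left\{-a^{-1/4}\sqrt{(|x|-\delta)^+}\right\}.
$$
Set $h(x)=\eta_\pm g(x)\chi(x)$ for $0<\pm x\le2\delta$ and $h(x)=\chi(x)$ for all other $x$. Let $X'$ have L\'evy measure $h(x)|x|^{-1-\alpha}\rd x$ and the same $b_r$ as $X$ for $r\le\delta$. Since $h\asymp\chi$, we have $h(x+y)\le B\exp\{a^{-1/4}\sqrt{|y|}\}h(x)$ with $B$ independent of $a$. This gives \eqref{eq: moderate} with $\omega(x)=\sqrt x$ as soon as $a\le\varepsilon^2$. By Proposition \ref{prop: Levy}, some $a\Z$-valued L\'evy process $Y'$ stays within $Ka$ of $X'$.

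The L\'evy measures of $X$ and $X'$ have the common part $\chi(x)1_{[|x|\le2\delta]}M(\rd x)$. So we can write $X=X_0+J$ and $X'=X_0+J'$, where $X_0,J,J'$ are independent and $J,J'$ are compound Poisson. We can also take $J$ independent of $Y'$. The rate of $J$ is at most $M(\{|x|>\delta\})$, and $J'$ has L\'evy measure $\chi(x)|x|^{-1-\alpha}1_{[|x|>2\delta]}\rd x$.

Round each jump of $J$ to a nearest point of $a\Z$ and add the resulting process to $Y'$. This gives an $a\Z$-valued L\'evy process $Y$ with
$$
\sup_{t\le1}|X(t)-Y(t)|\le Ka+aN_J+V,
$$
where $N_J$ is the number of jumps of $J$ on $[0,1]$ and $V$ is the variation of $J'$ on $[0,1]$. Each cumulant of $V$, and hence each moment, is $\mathcal O(\exp\{-ca^{-1/4}\})$. Thus $e_p(a)\le Ca$.

\emph{The one-sided case: upper bound.} By symmetry we may take $\eta_-=0$. For the rest of the proof we replace $X(t)$ by $X(a^\alpha t)/a$. The lattice becomes $\Z$, the horizon becomes $T=a^{-\alpha}$, and the L\'evy density becomes $\eta_+g(ax)x^{-1-\alpha}$, $x>0$. We must show that the optimal error has order $\log T$.

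Fix a large integer $R$. We split $X$ into three independent L\'evy processes and approximate them independently. For the first two we match two moments locally, as in \cite{Gerber}.

The first part consists of the drift and the jumps smaller than $R$. Its mean $\beta$ and variance $v$ per unit time satisfy $|\beta|\le CR^{1-\alpha}$, by \eqref{eq: drift}, and $v\asymp R^{2-\alpha}$. So $v\ge|\beta|$ when $R$ is large. The compound Poisson process with jumps $\pm1$ at rates $(v\pm\beta)/2$ has the same mean and variance. If $X$ is a subordinator, then $\beta\le v\le R\beta$, and we instead use jumps $1$ and $R$ at rates $(R\beta-v)/(R-1)$ and $(v-\beta)/(R^2-R)$. For all of these processes, the oscillation over a unit interval has exponential moments that are bounded uniformly in $a$. Lemma \ref{lemma: Sakh} therefore gives a coupling with $L^p$ error $\mathcal O(\log T)$ at integer times. The largest oscillation over $\lceil T\rceil$ unit intervals is also $\mathcal O(\log T)$ in $L^p$.

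The second part consists of the jumps in the intervals $[jR,(j+1)R)$ with $1\le j\le\delta/(Ra)$. On each of these the L\'evy density varies by a factor of at most $32$. So, when $R$ is large, a jump conditioned to lie in such an interval has variance at least $1/4$. Consider two laws with the same mean as this conditioned jump. The law on the two neighboring integers has variance at most $1/4$. The law on the two endpoints has the largest possible variance. A mixture of them is an integer-valued law with the correct mean and variance. We keep the times and interval labels of the jumps, and use these mixtures for their sizes. Given the times and labels, Lemma \ref{lemma: Sakh} applies with $\lambda=1/(3R)$. The number of jumps on $[0,T]$ is Poisson with mean at most $CT$, so the error is again $\mathcal O(\log T)$ in $L^p$.

The third part consists of the remaining jumps. Their number on $[0,T]$ is Poisson with bounded mean, so rounding each of them costs $\mathcal O(1)$ in $L^p$. Adding the three approximations gives the upper bound. The sum is a subordinator if $X$ is.

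\emph{The one-sided case: lower bound.} Let $Y$ be any $\Z$-valued L\'evy process, coupled with $X$ so that
$$
P\Big(\sup_{t\le T}|X(t)-Y(t)|\le K\Big)\ge1/2.
$$
By Markov's inequality, it is enough to show that $K\ge c\log T$.

Fix an integer $t\in[1,T]$ and consider $n=\lfloor T/t\rfloor$ consecutive time blocks of length $t$. Let $\pi_X=P(X(t)\le x)$ and $\pi_Y=P(Y(t)\le x+2K)$. Suppose that $n\pi_X\ge16$. By Chebyshev's inequality, with probability at least $3/4$ there are at least $n\pi_X/2$ blocks on which the increment of $X$ is at most $x$. So, with probability at least $1/4$, there are that many blocks on which the increment of $Y$ is at most $x+2K$. Taking expectations gives $\pi_Y\ge\pi_X/8$. We have shown that
\begin{equation}\label{eq: transfer}
P(Y(t)\le x+2K)\ge\tfrac18P(X(t)\le x)\quad\mbox{whenever }P(X(t)\le x)\ge16/n.
\end{equation}
The same holds with $X$ and $Y$ interchanged.

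Take $t=\lceil c_0\log T\rceil$. We will apply \eqref{eq: transfer} only to probabilities that are at least $e^{-C_*t}$, where $C_*$ does not depend on $c_0$ or $Y$. Choosing $c_0=1/(2C_*)$ makes these applications valid for large $T$. We may assume that $2K\le t$, since otherwise we are done.

First let $\alpha<1$, so that $X$ is a subordinator with no drift. Excluding jumps larger than $1$ and applying Markov's inequality to the others gives $P(X(t)\le Ct)\ge e^{-Ct}$. By \eqref{eq: transfer},
$$
P(Y(t)\le C_1t)\ge e^{-C_1t}.
$$
Choose $A$, depending only on $C_1$, so that a Poisson variable with mean $At$ is below $C_1t$ with probability at most $e^{-C_1t}/2$. If the positive jumps of $Y$ have rate at most $A$, then $P(Y(t)\le0)\ge e^{-At}$. Otherwise, use thinning to write $Y=Y'+Y''$ with independent summands, where $Y''$ has only positive jumps and has rate $A$. These jumps are at least $1$, so
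$$
P(Y'(t)\le0)\ge P(Y(t)\le C_1t)-P(Y''(t)<C_1t)\ge e^{-C_1t}/2.
$$
In both cases $P(Y(t)\le0)\ge e^{-(A+C_1)t}/2$. By \eqref{eq: transfer}, $P(X(t)\le2K)\ge e^{-C_2t}$. On the other hand, for $\theta\ge1$,
$$
P(X(t)\le2K)\le e^{2K\theta}\rE[e^{-\theta X(t)}]\le e^{2K\theta-c\theta^\alpha t}.
$$
Fixing $\theta$ with $c\theta^\alpha\ge C_2+1$ gives $K\ge t/(2\theta)$, as required.

Now let $\alpha>1$. Up to a bounded shift, $X(1)$ converges in law as $a\downarrow0$ to an $\alpha$-stable variable, whose support is $\R$. Hence $P(X(1)\le-2)\ge c$ and $P(X(t)\le-2t)\ge c^t$. By \eqref{eq: transfer}, $P(Y(t)\le-t)\ge e^{-C_1t}$ for some $C_1\ge1$.

Let $\lambda$ be the rate of the negative jumps of $Y$. Let $Y'$ have the law of the process of these jumps, thinned to rate $\lambda\wedge1$. Then $P(Y'(t)\le-t)\ge e^{-C_1t}$. For $\lambda\le1$ this holds because $Y$ dominates the sum of its negative jumps. For $\lambda>1$ it holds because a Poisson variable with integer mean $t$ is at least $t$ with probability at least $1/2$.

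Let $\tilde Y$ be the sum of $Y$ and $m$ independent copies of $Y'$. On $[0,t]$, the law of $\tilde Y$ has a density with respect to that of $Y$, and the second moment of this density is $\exp\{tm^2\lambda/(\lambda\vee1)^2\}\le e^{m^2t}$. By the Cauchy--Schwarz inequality,
$$
P(Y(t)\le-(m+1)t)\ge e^{-m^2t}P(\tilde Y(t)\le-(m+1)t)^2\ge e^{-m^2t-2(m+1)C_1t}.
$$
Thus \eqref{eq: transfer} gives $P(X(t)\le-mt)\ge e^{-C_2m^2t}$, with $C_2$ independent of $m$. However, $\rE[e^{-\theta X(t)}]\le e^{C\theta^\alpha t}$ for $\theta\ge1$, so
$$
P(X(t)\le-mt)\le\exp\{-cm^{\alpha/(\alpha-1)}t\}
$$
for large $m$. Since $\alpha/(\alpha-1)>2$, we can fix $m$, before choosing $c_0$, so that the two bounds contradict each other. Hence $2K>t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: rigid}]
By reflection, we may assume that the integral for the left tail diverges.

\emph{Step 1: truncated Laplace exponents.} Let $\sigma^2$ be the Gaussian variance of $X$ and let $b$ be its drift for the truncation $1_{[|x|<1]}$. For $L\ge1$ and $z=\theta+is$ with $\theta\ge0$, set
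$$
\Psi^X_L(z)=-bz+\frac{\sigma^2z^2}2+\int\left(e^{-zx}1_{[x>-L]}-1+zx1_{[|x|<1]}\right)M(\rd x).
$$
This function is analytic for $\theta>0$ and continuous for $\theta\ge0$, and
$$
e^{t\Psi^X_L(\theta)}=\rE\left[e^{-\theta X(t)};\ \mbox{all jumps of $X$ in $(0,t]$ exceed }-L\right].
$$
Define $\Psi^Y_L$ in the same way, and let $M'$ be the L\'evy measure of $Y$.

Choose $K\ge1$ so that the event $\sup_t|X(t)-Y(t)|\le K/2$ has positive probability. On this event, corresponding increments and jumps of $X$ and $Y$ differ by at most $K$. Apply the strong law of large numbers over consecutive blocks of length $t$, separately to $X$ and to $Y$. Comparing the averages on this event gives $e^{t\Psi^X_L(\theta)}\le e^{\theta K}e^{t\Psi^Y_{L+K}(\theta)}$. Letting $t\to\infty$, and using symmetry, we get
\begin{equation}\label{eq: interlace}
\Psi^X_L(\theta)\le\Psi^Y_{L+K}(\theta),\qquad\Psi^Y_L(\theta)\le\Psi^X_{L+K}(\theta),\qquad\theta\ge0.
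\end{equation}
At $\theta=0$ this gives $M'((-\infty,-L-K])\le M((-\infty,-L])$. Let
$$
w(L)=L\wedge\left(-\log(M+M')((-\infty,-L])\right).
$$
This function is nondecreasing and tends to infinity, and $\int_1^\infty w(L)L^{-2}\rd L=\infty$. Taking the minimum with $L$ does not affect the divergence, because $w(L)=L$ implies that the integral over $[L,2L]$ is at least $1/2$.

Set $\Delta_L(z)=(\Psi^X_L(z)-\Psi^Y_L(z))/(C_0(1+z)^2)$. For a large enough constant $C_0\ge1$ and all $L'\ge L\ge1$, we have
\begin{align}
|\Delta_L(z)|&\le e^{L\theta},\label{eq: D1}\\
|\Delta_{L'}(z)-\Delta_L(z)|&\le e^{L'\theta-w(L)},\label{eq: D2}\\
|\Delta_L(\theta)|&\le e^{(L+K)\theta-w(L)}.\label{eq: D3}
\end{align}
The first two bounds follow from the definitions and the third from \eqref{eq: interlace}. The third says that $\Delta_L$ is small on a piece of the real axis. We will spread this smallness in the imaginary direction.

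\emph{Step 2: choice of scales.} Let $\Lambda=400$. By monotonicity, $\sum_jw(\Lambda^j)\Lambda^{-j}=\infty$. Let $L_1\ge K$ be a power of $\Lambda$ with $w(L_1)\ge4$. Given $L_n$, write $w_n=w(L_n)$ and let $L_{n+1}$ be the first power of $\Lambda$ at which $w\ge\Lambda w_n$. The terms of the series with $L_n\le\Lambda^j<L_{n+1}$ sum to at most $2\Lambda w_n/L_n$. So, with $\delta_n=w_n/(\Lambda L_n)$,
$$
L_{n+1}\ge\Lambda L_n,\qquad w_{n+1}\ge\Lambda w_n,\qquad\sum_n\delta_n=\infty.
$$
Say that $\mathcal P(n,\ell)$ holds if
$$
|\Delta_{L_n}(\theta+is)|\le e^{-L_n\theta}\quad\mbox{for }0<\theta\le\delta_n,\ |s|\le\ell.
$$
Let $f_n(z)=e^{-2L_nz}\Delta_{L_n}(z)$, and note that $|f_n|\le1$ by \eqref{eq: D1}. To prove $\mathcal P(n,\ell)$, it is enough to show that $\log|f_n|\le-3L_n\theta$ on this rectangle.

By \eqref{eq: D3}, $|f_n|\le e^{-w_n}$ on the positive real axis. The two-constants theorem in a quadrant gives, for $\theta,|s|\le\delta_n$,
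$$
\log|f_n(\theta+is)|\le-\frac{2w_n}\pi\arctan\frac\theta{|s|}\le-\frac{w_n\theta}{2\delta_n}=-\frac\Lambda2L_n\theta.
$$
Thus $\mathcal P(n,\delta_n)$ holds for every $n$.

\emph{Step 3: $\mathcal P(n+1,\ell)$ implies $\mathcal P(n,\ell+\delta_n/2)$.} If $\ell<\delta_n/2$, this follows from Step 2. Otherwise, let $\rho=w_n/(2L_{n+1})$, so that $\rho\le\delta_n\wedge\delta_{n+1}$. On the segment $S=\{\rho+is:|s|\le\ell\}$, the hypothesis and \eqref{eq: D2} give
$$
|f_n|\le|\Delta_{L_n}|\le e^{-L_{n+1}\rho}+e^{L_{n+1}\rho-w_n}=2e^{-w_n/2}\le e^{-w_n/4}.
$$
Consider the Green potential
$$
U(z)=\frac1{2\pi\rho}\int_S\log\left|\frac{z+\bar\zeta}{z-\zeta}\right||\rd\zeta|=\frac1{4\pi\rho}\int_S\log\left(1+\frac{4\theta\rho}{|z-\zeta|^2}\right)|\rd\zeta|.
$$
It is continuous in the closed right half-plane, harmonic in the open half-plane off $S$, and zero on the imaginary axis. Replacing $S$ by the whole vertical line gives the value $(\theta\wedge\rho)/\rho$, so $0\le U\le1$. By the maximum principle for subharmonic functions that are bounded above, $\log|f_n|\le-w_nU/4$.

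Let $0<\theta\le\delta_n$ and $|s|\le\ell+\delta_n/2$. Then $S$ contains a segment of length $\delta_n$ on which $|z-\zeta|\le2\delta_n$. Since $\log(1+x)\ge x/2$ on $[0,1]$, we get $U(z)\ge\theta/(8\pi\delta_n)$. Hence
$$
\log|f_n(z)|\le-\frac{\Lambda}{32\pi}L_n\theta\le-3L_n\theta,
$$
which proves the implication.

\emph{Step 4: conclusion.} Since $\sum_n\delta_n=\infty$, Steps 2 and 3 show that $\mathcal P(n,\ell)$ holds for all $n$ and $\ell$. Fix $s\in\R$ and $R>0$. For large $n$ we have $R/L_n\le\delta_n$, and so $|\Delta_{L_n}(R/L_n+is)|\le e^{-R}$. For $x>-L_n$ we have $e^{-Rx/L_n}\le e^R$. By dominated convergence, $\Psi^X_{L_n}(R/L_n+is)$ therefore tends to the characteristic exponent of $X$ at $-s$, and likewise for $Y$. The two exponents thus differ at $-s$ by at most $C_0(1+s^2)e^{-R}$. Letting $R\to\infty$ shows that they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: infinite}]
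The functions $\omega_\pm(x)=-\log g(\pm x)$ are concave and bounded below on $[0,\infty)$, and they vanish at $0$. So they are nondecreasing and subadditive. With $\omega=\omega_++\omega_-$, it follows that
$$
|\log g(x+y)-\log g(x)|\le\omega(|y|),\qquad x,y\in\R.
$$
If statement 1 holds, then $\omega$ is admissible. Set $h(x)=\eta_\pm g(x)$ for $\pm x>0$ and $h(0)=1$. For a suitable $B$, the assumptions of Proposition \ref{prop: Levy} hold for all $a\le\varepsilon$. This gives statement 2, which clearly implies statement 3.

Suppose that statement 1 fails. By monotonicity, the two tails of $M$ are at most $\eta_\pm g(\pm x)x^{-\alpha}/\alpha$, so one of the integrals in Theorem \ref{thrm: rigid} diverges. A process $Y$ as in statement 3 would then have the same law as $X$. This is impossible, because $X(1)$ has a density.
\end{proof}

\section{Extensions}\label{sec: extensions}

We close with two further consequences of Proposition \ref{prop: Levy}.

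\subsection{Multivariate Stable Processes}

\begin{cor}
Let $X$ be a strictly $\alpha$-stable process in $\R^d$ with $\alpha\in(0,2)$. Assume that its L\'evy measure has a density that lies between two positive multiples of $|x|^{-d-\alpha}$. Then there is a constant $K$ such that, for every $a>0$, $X$ can be coupled with an $a\Z^d$-valued L\'evy process $Y$ so that $\sup_{t\ge0}|X(t)-Y(t)|\le Ka$ a.s.
\end{cor}

\begin{proof}
Strict stability gives $b_r=r^{1-\alpha}b_1$. Apply Proposition \ref{prop: Levy} with $\omega\equiv0$.
\end{proof}

This covers the isotropic stable processes of every index $\alpha<2$. By Theorem \ref{thrm: rigid}, applied to one coordinate, the statement is false for Brownian motion.

\subsection{Exponential Tempering over Long Horizons}

For exponential tempering, Theorem \ref{thrm: infinite} shows that the error must be unbounded in time. In the two-sided case, it can nevertheless be kept at a fixed number of ticks for a time that is doubly exponential in a power of $1/a$.

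\begin{cor}
Let $X$ be a two-sided TS process with $g(x)=e^{-|x|/\ell_\pm}$ for $\pm x\ge0$, where $\ell_\pm>0$. For each $\gamma\in(0,1)$ there is a constant $K$ such that, for all small $a$, $X$ can be coupled with an $a\Z$-valued L\'evy process $Y$ so that
$$
P\Big(\sup_{t\le T}|X(t)-Y(t)|>Ka\Big)\le T\exp\{-\exp(a^{-\gamma})\},\qquad T>0.
$$
\end{cor}

\begin{proof}
Let $L=\exp(a^{-\gamma})$, $\ell=\ell_+\wedge\ell_-$, and $\tilde g=g\vee e^{-L}$. Then
$$
|\log\tilde g(x+y)-\log\tilde g(x)|\le(|y|/\ell)\wedge L.
$$
Fix $q\in(1,1/\gamma)$ and consider the admissible function $\omega(x)=x/\log^q(e^q+x)$. Since $a^{1-\gamma q}\to0$, for fixed $\varepsilon$ and small $a$ we have $\omega(\varepsilon|y|/a)\ge|y|/\ell$ whenever $|y|\le\ell L$. By monotonicity, $\omega(\varepsilon|y|/a)\ge L$ for larger $|y|$.

Now add to $X$ an independent compound Poisson process $J$ that changes the tempering function from $g$ to $\tilde g$. The jumps of $J$ have size at least $\ell L$, and for small $a$ its rate is at most $e^{-L}$. Proposition \ref{prop: Levy} applies to $X+J$, with constants that do not depend on $a$. The resulting process $Y$ stays within $Ka$ of $X$ until the first jump of $J$.
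\end{proof}

\end{document}
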